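# Population recovery when each species has its own losses

Claude

*Autonomous unpublished manuscript*

**Abstract** In lossy population recovery one samples from an unknown distribution on $k$ unknown vectors and sees a random subset of the coordinates of each sample. When all entries are erased at the same rate, the problem is solvable in polynomial time. Wigderson and Yehudayoff asked what can be recovered when every vector has its own noise distribution, known or unknown. We answer this question for erasures. Each coordinate of each vector is kept independently with its own probability, which is only assumed to be at least a positive constant.

When these probabilities are unknown, the answer depends on the minimum Hamming distance of the population. At distance one the samples need not determine the distribution. At distance two they do, but $2^{\Omega(k)}$ of them may be needed. At distance three we recover the vectors, their frequencies and their erasure rates in time $k^{O(\log\log k/\log\log\log k)}$ times a polynomial in the other parameters. When the vectors and rates are known, the same bound holds with no assumption on the distance.

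The order of this exponent is optimal. We prove a matching lower bound on the number of samples, over the binary alphabet for known rates, and over an alphabet of size polylogarithmic in $k$ for unknown rates at distance three. In particular, neither problem has a polynomial time algorithm.

**Keywords** Population recovery · Partial identification · Data missing not at random · Mixtures of product distributions

## 1 Introduction

Incomplete data is rarely incomplete in a neutral way. What is missing from a record usually depends on whose record it is. In this work we study the price of this dependence for population recovery.

Wigderson and Yehudayoff (2016) recover a population by *partial identification*. Each vector is recognized by a few of its coordinates, and the contribution of the other vectors that agree with it there is subtracted. Their algorithm runs in quasi-polynomial time, and they showed that the method has a super-polynomial cost in the worst case. Analytic methods later gave polynomial time algorithms, both for erasures (Moitra and Saks 2013) and for bit flips (De et al. 2016). In all these works a single channel acts on the whole population.

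The last question in the paper of Wigderson and Yehudayoff asks under what conditions recovery is possible when the channel varies from one vector to another. We determine the distance that this requires for erasures, and the resulting complexity. The analytic methods cannot extend to this setting, since polynomially many samples do not suffice. A form of partial identification does extend, and its exponent is optimal up to a constant factor.

**A roadmap** Section 1.1 describes the model and states the results. Section 1.2 explains why distance three is enough, and Sect. 1.3 explains the exponent. Section 1.4 discusses earlier work.

### 1.1 Recovery with individual losses

We begin with two examples.

**Ratings** Viewers belong to a few types, and each type has an opinion about every movie. Each type also has its own habits about which movies it rates. A type that rates rarely looks smaller than it is, and we cannot correct for this directly, since we do not know the type of a viewer.

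**Fossils** The chance that a bone survives depends on the bone, and also on the size and habitat of the animal. A species may be scarce in the fossil record because it was scarce, or because it preserves badly. We would like to tell these two explanations apart.

#### 1.1.1 Definitions and results

An *instance* consists of a population $V\subseteq\Sigma^n$ of size at most $k$, a probability distribution $\pi$ with support $V$, and a *rate* $p_v(i)\in[\mu,1]$ for every $v\in V$ and $i\in[n]$. To generate a sample, choose $v$ according to $\pi$. Then, independently for each $i$, keep $v_i$ with probability $p_v(i)$ and otherwise replace it by "?". No relation between the $nk$ rates is assumed. The usual lossy model is the case in which they all equal $\mu$.

The *distance* of $V$ is the least Hamming distance between two of its vectors. An algorithm *recovers* the instance with accuracy $\alpha$ if, with probability at least $2/3$, it outputs a set $V'$ that contains every $v$ with $\pi(v)\ge\alpha$, and estimates $\pi(v)$ to within $\alpha$ for every $v\in V'$. Running time counts arithmetic operations, and $\log$ is to base two. Set

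$$\lambda(k)=\frac{\log\log k}{\log\log\log k}$$

for $k\ge 2^{16}$, and $\lambda(k)=2$ for smaller $k$.

**Theorem 1.1** *Fix $0<\mu\le1$. There is an algorithm that, given $k$ and $0<\alpha<1$, recovers with accuracy $\alpha$ every instance of distance at least three, in time*

$$k^{O_\mu(\lambda(k))}\cdot\mathsf{poly}_\mu(n,|\Sigma|,1/\alpha).$$

*It is given neither the vectors nor the rates. When it succeeds, $V'\subseteq V$, and it also estimates to within $\alpha$ all rates of all vectors with $\pi(v)\ge\alpha$.*

*If $V$ and the rates are given, recovery is possible in the same time with no assumption on the distance.*

Both parts are tight.

**Theorem 1.2** *Let $\mu=1/3$ and $\alpha=1/400$. In each of the following settings, recovery requires $k^{(1-o(1))\lambda(k)}$ samples in the worst case, as $k\to\infty$.*

1. *The population and the rates are given, $\Sigma=\{0,1\}$ and $n\le\log^3k$.*
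2. *The population is given and has distance at least three, the rates are unknown, and $n,|\Sigma|\le\log^3k$.*

The distance assumption cannot be weakened either.

**Theorem 1.3** *Suppose that the rates are unknown. At distance one, the distribution of samples need not determine $\pi$. Among instances of distance at least two, it determines $V$, $\pi$ and the rates. However, for every even $k$, recovery at distance two requires at least $2^{k/2}-1$ samples in the worst case. This holds with $\Sigma=\{0,1\}$, $n=k$, $\mu=1/2$ and $\alpha=1/12$, even if $V$ is given.*

For bit flips, no constant distance is enough.

**Proposition 1.4** *Let $k=3^t$. There are two disjoint binary populations, each of size at most $k$ and distance more than $(\log k)/32$, with the following property. For suitable distributions on them, and a suitable flip probability of at most $4/9$ for each coordinate of each vector, their noisy samples are identically distributed.*

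### 1.2 Why distance three suffices

Call a pair $(i,a)\in[n]\times\Sigma$ a *literal*. The samples that display $a$ in coordinate $i$ come from the vectors with $v_i=a$, and they form a smaller instance. Solving it gives $\pi(v)p_v(i)$ and all rates of $v$ except $p_v(i)$. If we also solve the instance of a second literal of $v$, we learn $p_v(i)$, and hence $\pi(v)$.

In each coordinate, every literal except possibly one belongs to at most half of the population. Solve all these smaller instances recursively. Whenever two vectors differ in a coordinate, at least one of them has a solved literal there. At distance three, therefore, one of any two vectors has two solved literals. So at most one vector remains, and we find it by subtracting all the others.

### 1.3 Where the exponent comes from

The recursion just described costs $(n|\Sigma|)^{O(\log k)}$. Two changes reduce this. First, we reweigh the samples so that only vectors in a Hamming ball of polylogarithmic radius matter. Second, we treat rare and common literals differently. A vector takes part in polylogarithmically many recursive calls that shrink the population by a small factor $\varepsilon$, and in at most two calls that shrink it only by $1-\varepsilon$. The cost is then about $k^A$, provided that $A\gg1/\varepsilon$ and $\varepsilon^{-A}$ exceeds a power of $\log k$. The best choice gives $A=O(\lambda(k))$.

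The lower bounds rest on one observation. Erase each coordinate of the zero vector with probability $1/2$, and condition on the first erasure being in position $b$. The result is also a sample of the unit vector $e_b$, with suitable rates, conditioned on its only $1$ being erased. So individual rates can make the zeros in a sample almost useless. We use this to embed, in a small population, a triangular system whose inverse has factorially large entries.

### 1.4 Discussion and related work

**Population recovery** The lossy problem is due to Dvir et al. (2012). Batman et al. (2013) showed how to list the frequent vectors, and Moitra and Saks (2013) solved the full problem in polynomial time for every constant common rate. Sharp sample bounds were found by Polyanskiy et al. (2017) and De et al. (2017). None of these bounds depends on $k$. Theorem 1.2 shows that three known rates, $1/3$, $1/2$ and $1$, already force a super-polynomial dependence.

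For bit flips, Lovett and Zhang (2015) obtained $k^{O(\log\log k)}$ and De et al. (2016) obtained a polynomial. The idea of suppressing the vectors that are far from a target is taken from Lovett and Zhang. Our version keeps the product structure and does not need to know the target. Lovett and Zhang (2017) treat unknown flip probabilities that vary with the coordinate but are shared by all vectors.

**Partial identification** Our recursion uses the halving and subtraction of Wigderson and Yehudayoff (2016). They also showed that, on a Hamming ball, partial IDs of size $C\log k$ have cost $k^{\Omega(\log\log k/\log 2C)}$. Observing such an ID takes $k^{\Omega(C)}$ samples, and the two exponents balance at $\lambda(k)$. Theorem 1.2 shows that, with individual losses, a bound of this form holds for every algorithm. We handle the unknown sizes of sub-populations by letting recursive calls fail, as Ehrenfeucht and Haussler (1989) do for decision trees. Subtraction of learned components also appears in work on noisy-or networks (Halpern and Sontag 2013).

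**Mixtures of product distributions** An instance is a mixture of $k$ product distributions over $\Sigma\cup\{?\}$. General algorithms for such mixtures take time exponential in $k$ (Feldman et al. 2008; Chen and Moitra 2019), and estimate the density rather than the parameters. Identification of the parameters has been obtained from many coordinates that each separate all components (Gordon et al. 2021), or from rank conditions on three fixed groups of coordinates (Allman et al. 2009). Theorem 1.1 assumes neither. Its three coordinates may change from one pair of vectors to another, and two components may have total variation distance as small as $3\mu$.

**Missing data** In the terminology that goes back to Rubin (1976), our data is missing not at random, since the erasures depend on values that are not observed. Marlin and Zemel (2009) discuss this effect in rating data.

### 1.5 Organization

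Section 2 describes the recursion and bounds its cost for populations of small radius. Section 3 reduces the general case to this one and proves Theorem 1.1. Section 4 contains the lower bounds.

## 2 Recovery from patterns

Throughout this section, $V$ has size at most $k$ and distance at least three, and all rates lie in $[\mu,1]$. The weights $\pi(v)$ are positive but need not sum to one.

A *pattern* $S$ is a set of literals in distinct coordinates. The other coordinates are *free*. A vector $v$ *matches* the literal $(i,a)$ if $v_i=a$. Let $I(S)$ be the set of $v\in V$ that match all literals of $S$, and define

$$w_S(v)=\pi(v)\prod_{(i,a)\in S}p_v(i)\quad(v\in I(S)),\qquad q(S)=\sum_{v\in I(S)}w_S(v).$$

If $\pi$ is a distribution, $q(S)$ is the probability that a sample displays $S$. We assume access to estimates $q'$ with

$$|q'(S)-q(S)|\le\eta\quad\text{for all patterns }S.$$

A *report* for $S$ is a subset of $I(S)$ together with, for each $v$ in it, a weight $w'(v)$ and rates $p'_v(i)\in[\mu,1]$ for the free coordinates. The error of a reported vector is

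$$e(v)=\max\Big\{|w'(v)-w_S(v)|,\ \max_{i\text{ free}}\,w_S(v)\,|p'_v(i)-p_v(i)|\Big\}.$$

The error of an unreported $v\in I(S)$ is $e(v)=w_S(v)$. The *error of the report* is $\sum_{v\in I(S)}e(v)$. Set

$$\Lambda=16/\mu^3.$$

### 2.1 Combining reports

**Lemma 2.1** *Let $S$ be a pattern and $L$ a set of literals in its free coordinates. Assume that at most one vector of $I(S)$ matches fewer than two literals of $L$. Suppose that we are given a report for $S\cup\{l\}$ for each $l\in L$, and a number $E\ge\eta$ that bounds the sum of their errors. Then in polynomial time we can compute a report for $S$ of error at most $\Lambda E$.*

*Proof* Call $v\in I(S)$ *ordinary* if it matches at least two literals of $L$. Write $e_l(v)$ for its error in the report for $S\cup\{l\}$.

Let $U$ be the set of vectors that appear in at least two reports. For $v\in U$, choose two such reports, with literals $l=(i,v_i)$ and $l'$. These literals lie in different coordinates. Take $p'_v(i)$ from the second report and all other rates from the first. If $x$ is the weight of $v$ in the first report, set $w'(v)=x/p'_v(i)$.

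Write $w=w_S(v)$. The true weight of $v$ for each of the two larger patterns is at least $\mu w$. So for every free $j$,

$$w\,|p'_v(j)-p_v(j)|\le\max\{e_l(v),e_{l'}(v)\}/\mu.$$

Also,

$$|w'(v)-w|\le\frac{|x-wp_v(i)|+w|p_v(i)-p'_v(i)|}{\mu}\le\frac{e_l(v)+e_{l'}(v)}{\mu^2}.$$

An ordinary vector $v\notin U$ is missing from the report of some literal $l$ that it matches, so $w_S(v)\le e_l(v)/\mu$. The errors of all ordinary vectors thus sum to at most $E/\mu^2$.

It remains to treat the vector $u$ that is not ordinary. Let $w^*=w_S(u)$, or $w^*=0$ if there is no such vector. For all free $i$ and all $a\in\Sigma$, compute

$$r_0=q'(S)-\sum_{v\in U}w'(v),\qquad r(i,a)=q'(S\cup\{(i,a)\})-\sum_{v\in U:\,v_i=a}w'(v)p'_v(i).$$

An ordinary vector $v$ contributes at most $2e(v)$ to the error of each of these numbers. So, with $\Delta=3E/\mu^2$,

$$|r_0-w^*|\le\Delta,\qquad \big|r(i,a)-w^*p_u(i)\mathbf 1[u_i=a]\big|\le\Delta.$$

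If $r_0\le4\Delta/\mu$, report only $U$. The additional error is $w^*\le5\Delta/\mu$.

Otherwise $w^*>3\Delta/\mu$, so $u$ exists. For each free $i$ we have $r(i,u_i)>2\Delta$, while $r(i,a)\le\Delta$ for $a\ne u_i$. This determines $u$. Add it to the report with $w'(u)=r_0$, and let $p'_u(i)$ be the point of $[\mu,1]$ nearest to $r(i,u_i)/r_0$. Since $w^*\le 5r_0/4$,

$$w^*|p'_u(i)-p_u(i)|\le\frac{w^*}{r_0}\,|r(i,u_i)-r_0p_u(i)|\le\frac54\cdot2\Delta.$$

In both cases the total error is at most $E/\mu^2+5\Delta/\mu\le\Lambda E$. □

### 2.2 The search

Assume from now on that we know a vector $z\in\Sigma^n$ and a number $\rho\ge4$ such that every $v\in V$ is within distance $\rho$ of $z$. Let $A$ be the least integer satisfying

$$A\ge2\ln(8\Lambda)\qquad\text{and}\qquad\Big(\frac{A}{\ln(8\Lambda)}\Big)^{A-1}\ge8\Lambda\rho.$$

Then $A=O_\mu(\log\rho/\log\log\rho)$. Put $\varepsilon=\ln(8\Lambda)/A\le1/2$. These choices give

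$$2\Lambda(1-\varepsilon)^A\le\frac14,\qquad \Lambda\cdot\frac{2\rho}{\varepsilon}\cdot\varepsilon^A\le\frac14.\tag{2.1}$$

The procedure below receives a real *budget* $K$, a guessed upper bound on $|I(S)|$. It may fail if the guess is too small, but it never returns a wrong answer.

***Solve***

**Input:** A pattern $S$ and a budget $K>0$.

**Recursion base:** If $q'(S)\le\eta$, return the empty report with error bound $2\eta$. Otherwise, if $K<1$, fail.

**Fast calls:** Call $\mathsf{Solve}(S\cup\{(i,a)\},\varepsilon K)$ for all free $i$ and all $a\ne z_i$. Let $F$ be the set of coordinates in which some call failed. If $|F|>\rho/\varepsilon$, fail. Otherwise call $\mathsf{Solve}(S\cup\{(i,z_i)\},\varepsilon K)$ for each $i\in F$.

**Slow calls:** Say that a coordinate is *split* if at least two of its fast calls failed. Choose two split coordinates, or all of them if there are fewer than two. Call $\mathsf{Solve}(S\cup\{l\},(1-\varepsilon)K)$ for every literal $l$ in the chosen coordinates. If one of these calls fails, fail.

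**Output:** Let $L$ be the set of literals for which some call succeeded, and keep one report for each. Let $E$ be $\eta$ plus the sum of their error bounds. Return the report of Lemma 2.1, with error bound $\Lambda E$.

**Claim 2.2** (Properties of the search)

1. *If $\mathsf{Solve}(S,K)$ does not fail, it returns a report for $S$ whose error is at most the returned bound.*
2. *If $|I(S)|\le K$, it does not fail.*

*Proof* We use induction on the number of free coordinates.

1. In the recursion base, the empty report has error $q(S)\le2\eta$. Otherwise we must check the assumption of Lemma 2.1. If two split coordinates were chosen, every vector matches a literal of $L$ in each of them. If fewer were chosen, every free coordinate has at most one literal outside $L$. Two distinct vectors of $I(S)$ differ in at least three free coordinates. In each of these, at least one of the two matches a literal of $L$. So one of them matches at least two.

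2. If $I(S)$ is empty then $q'(S)\le\eta$. Otherwise $K\ge1$. So the recursion base does not fail. By induction, the literal of a failed fast call is matched by more than $\varepsilon K$ vectors of $I(S)$. Each vector matches at most $\rho$ literals $(i,a)$ with $a\ne z_i$. Hence $|F|\,\varepsilon K\le\rho K$. Finally, let $l$ be a literal in a split coordinate. Some other literal in that coordinate is matched by more than $\varepsilon K$ vectors of $I(S)$. So $|I(S\cup\{l\})|\le(1-\varepsilon)K$, and the slow call succeeds. □

### 2.3 The cost of the search

**Theorem 2.3** *The call $\mathsf{Solve}(\emptyset,k)$ returns a report of error at most $6\Lambda n|\Sigma|k^{A+1}\eta$. It uses $k^{A+1}\cdot\mathsf{poly}(n,k,|\Sigma|)$ operations and values of $q'$.*

*Proof* By Claim 2.2 it does not fail. Say that a call is *active* if it gets past the recursion base. An active call has $K\ge1$. It also has $q(S)>0$, so some vector matches its pattern.

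Fix $v\in V$. For a call $c$, let $W_v(c)$ be the sum of $\Lambda^{d}$ over the active calls in the recursion tree of $c$ whose patterns $v$ matches. Here $d$ is the depth below $c$, and $c$ itself has depth zero. We claim that $W_v(c)\le2K^A$ if $c$ has budget $K$.

This is clear if $c$ is not active. If it is, $v$ matches at most $\rho+\rho/\varepsilon\le2\rho/\varepsilon$ of its fast calls and at most two of its slow calls. By induction and (2.1),

$$W_v(c)\le1+\Lambda\Big(\frac{2\rho}{\varepsilon}\,\varepsilon^A+2(1-\varepsilon)^A\Big)\cdot2K^A\le1+K^A\le2K^A.$$

Summing over $v$ at the root gives

$$\sum_{c\text{ active}}\Lambda^{\mathsf{depth}(c)}\le2k^{A+1}.\tag{2.2}$$

In particular there are at most $2k^{A+1}$ active calls. Each makes at most $2n|\Sigma|$ calls, which bounds the running time.

An active call uses at most $n|\Sigma|$ reports from inactive calls, each with bound $2\eta$. Unrolling the recursion, the bound returned by an active root is at most

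$$\sum_{c\text{ active}}\Lambda^{\mathsf{depth}(c)+1}\cdot3n|\Sigma|\eta.$$

Now apply (2.2). An inactive root returns the smaller bound $2\eta$. □

## 3 A population recovery algorithm

We now prove Theorem 1.1. The remaining task is to restrict attention to a ball of small radius without knowing any vector.

Fix a sample $y$, which we call an *anchor*. Give each further sample the weight $2^{-c}$, where $c$ is the number of coordinates in which it and $y$ display different symbols of $\Sigma$. For $u\in V$ let

$$C_y(u)=\{i: y_i\ne\,?\text{ and }y_i\ne u_i\}.$$

By independence, the weighted probability that a sample displays $S$ is the value $q(S)$ for the following *tilted* instance:

$$\pi^y(u)=\pi(u)\prod_{i\in C_y(u)}\Big(1-\frac{p_u(i)}2\Big),\qquad p^y_u(i)=\begin{cases}\dfrac{p_u(i)}{2-p_u(i)}&i\in C_y(u),\\[2mm] p_u(i)&\text{otherwise.}\end{cases}\tag{3.1}$$

The tilted rates lie in $[\mu/2,1]$. If $C_y(u)=\emptyset$, the weight and rates of $u$ are unchanged. This is the case for the vector that produced $y$.

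### 3.1 The algorithm

Let $M=\max\{nk|\Sigma|/\alpha,M_0\}$, where $M_0$ is a large constant depending on $\mu$. Set

$$R=\log^2M,\qquad\rho=10R/\mu.$$

Define $\Lambda$ and $A$ as in Sect. 2, with $\mu/2$ in place of $\mu$. Then $A=O_\mu(\lambda(M))$. Set

$$\eta=\frac{\alpha^2}{12\Lambda n|\Sigma|k^{A+1}},\qquad t=\Big\lceil\frac{\ln(10/\alpha)}\alpha\Big\rceil.$$

Since $\log(1/\eta)=O_\mu(\log M\log\log M)$, we can choose $M_0$ so that

$$e^{-\mu^2R/4}\le\eta/2\qquad\text{and}\qquad tk\,e^{-\mu R/8}\le1/10.\tag{3.2}$$

***Population recovery***

**Input:** The parameters $k,\alpha,\mu$ and access to samples.

**Initialize:** Draw $t$ anchors and $N=O(\eta^{-2}(n\log(|\Sigma|+1)+\log t))$ further samples.

**Iterate:** For each anchor $y$ do the following.

- Let $q'(S)$ be the total weight of the samples that display $S$, divided by $N$. These values are computed when needed.
- If $q'(\emptyset)<\alpha/2$, discard $y$.
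- Otherwise let $z_i$ be a symbol $a$ that maximizes $q'(\{(i,a)\})$, and run $\mathsf{Solve}(\emptyset,k)$.

**Output:** Every vector $u$ that was reported for some anchor $y$ with $C_y(u)=\emptyset$, with its weight and rates from one such report.

### 3.2 Analysis

Each of the following events has probability at least $9/10$.

1. Every $v$ with $\pi(v)\ge\alpha$ produces an anchor. The probability of failure is at most $(1-\alpha)^t/\alpha$.
2. Whenever an anchor $y$ is produced by $v$, and $u\in V$ has distance more than $R$ from $v$, we have $|C_y(u)|\ge\mu R/2$. Given $v$, this size is a sum of independent indicators, with expectation at least $\mu R$. So the Chernoff bound and (3.2) apply.
3. For every anchor and each of the $(|\Sigma|+1)^n$ patterns, $q'(S)$ is within $\eta/2$ of its expectation. This follows from Hoeffding's bound.

Assume that all three hold. Fix an anchor $y$, produced by $v$. Define the *local instance* to be the tilted instance restricted to the vectors within distance $R$ of $v$. By (3.1), the second event and (3.2), the other vectors have total tilted weight at most

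$$(1-\mu/2)^{\mu R/2}\le\eta/2.$$

So $q'$ estimates the values $q(S)$ of the local instance to within $\eta$.

**Claim 3.1** *If $y$ is not discarded, every vector of the local instance is within distance $\rho$ of $z$.*

*Proof* The total weight $m$ of the local instance is at least $\alpha/2-\eta\ge\alpha/3$. Let $m_i$ be the weight of its vectors $u$ with $u_i\ne v_i$. Then $\sum_im_i\le Rm$.

Suppose that $z_i\ne v_i$. We have $q(\{(i,z_i)\})\le m_i$ and $q(\{(i,v_i)\})\ge(\mu/2)(m-m_i)$. By the choice of $z_i$,

$$m_i+2\eta\ge(\mu/2)(m-m_i).$$

Since $\eta\le\mu m/8$, this gives $m_i\ge\mu m/8$. There are thus at most $8R/\mu$ such coordinates, and $R+8R/\mu\le\rho$. □

Theorem 2.3 now shows that each anchor that is not discarded yields a report of error at most $\alpha^2/2$ for its local instance. Every vector that we output therefore belongs to $V$. It is unaffected by the tilt, so its weight is correct to within $\alpha^2/2$. If its weight is at least $\alpha$, its rates are correct to within $\alpha/2$.

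Conversely, let $\pi(v)\ge\alpha$, and let $y$ be an anchor produced by $v$. Then $q'(\emptyset)\ge\alpha-\eta$, so $y$ is not discarded. The report must contain $v$, since omitting it would contribute at least $\alpha$ to the error. So $v$ is output.

The running time is $k^{O_\mu(\lambda(M))}\cdot\mathsf{poly}(M)$. If $\log M\le\log^2k$, then $\lambda(M)=O(\lambda(k))$. Otherwise $\log k<\sqrt{\log M}$, and $k^{O_\mu(\lambda(M))}=O_\mu(M)$. This proves the first part of Theorem 1.1.

### 3.3 Known rates

If $V$ and the rates are given, the tilted rates are known as well. In Lemma 2.1, now call a vector ordinary if it matches at least *one* literal of $L$, and let $U$ consist of the vectors that appear in some report. Divide the reported weight by the known rate. The same estimates prove the lemma, provided that at most one vector of $I(S)$ matches no literal of $L$.

The proof of Claim 2.2 gives this condition for every population, because two distinct vectors of $I(S)$ differ in at least one free coordinate. The distance was not used anywhere else. This completes the proof of Theorem 1.1. □

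## 4 Costly populations

We write $\|\cdot\|$ for the $\ell_1$ norm of a signed measure.

### 4.1 From cancellation to lower bounds

Suppose that two instances have sample distributions at $\ell_1$ distance at most $\gamma$, and that some vector has weights in them that differ by more than $2\alpha$. A recovery algorithm distinguishes the two with advantage at least $1/3$. With $N$ samples the advantage is at most $N\gamma/2$. So

$$N\ge\frac{2}{3\gamma}.\tag{4.1}$$

The following lemma produces such pairs. Let $c:V\to\mathbb R\setminus\{0\}$ satisfy $\sum_vc(v)=0$. Let $c^+,c^-$ be its positive and negative parts, and set

$$Z=\frac32\sum_v|c(v)|,\qquad\pi^\pm=\frac{|c|+c^\pm}{Z}.$$

These are distributions with support $V$, and $\pi^+-\pi^-=c/Z$.

**Lemma 4.1**

1. *Fix all rates, and let $D_v$ be the distribution of a sample of $v$. The sample distributions under $\pi^+$ and $\pi^-$ differ by $\sum_vc(v)D_v/Z$.*
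2. *Choose one special coordinate for each $v$, and fix all its other rates. Let $D_v^\circ$ be the distribution of a sample of $v$ whose special coordinate is erased. There are two choices of the special rates in $\{1/2,1\}$, one for $\pi^+$ and one for $\pi^-$, under which the sample distributions differ by $\sum_vc(v)D^\circ_v/Z$.*

*Proof* The first part is linearity. For the second, use the special rate $|c(v)|/(|c(v)|+c^\pm(v))$ with $\pi^\pm$. The event that $v$ is chosen and its special coordinate is kept has probability $|c(v)|/Z$ in both instances. The event that $v$ is chosen and this coordinate is erased has probability $c^\pm(v)/Z$. □

### 4.2 Distances one and two

*Proof of Theorem 1.3* Let $n=1$ and $V=\{0,1\}$. The weights $(2/3,1/3)$ with rates $(1/2,1)$ give the uniform distribution on $\{0,1,?\}$. So do the weights $(1/3,2/3)$ with rates $(1,1/2)$.

Next, assume distance at least two. The population is the set of possible samples without erasures. For $v\in V$, the sample obtained by erasing only coordinate $i$ of $v$ can come from no other vector. Its probability, divided by that of the sample $v$, is $(1-p_v(i))/p_v(i)$. This determines the rates, and then $\pi(v)$.

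For the lower bound let $k=2m$, and let $V=\{e_1,\ldots,e_{2m}\}$ consist of the unit vectors. Set

$$(s_j,t_j)=\begin{cases}(1,1/2)&j\le m,\\(1/2,1)&j>m,\end{cases}\qquad g_b=2^{\min\{b,2m-b\}}\quad(0\le b\le2m).$$

The special coordinate of $e_b$ is $b$. Its rate in coordinate $j$ is $t_j$ if $j<b$, and $s_j$ if $j>b$.

Let $H_b$ be the distribution of a sample of the zero vector with rates $t_j$ for $j\le b$ and $s_j$ for $j>b$. The product distributions $H_{b-1}$, $H_b$ and $D^\circ_{e_b}$ agree outside coordinate $b$. In that coordinate, $g_{b-1}s_b=g_bt_b$, so the visible zero cancels in the following difference:

$$g_{b-1}H_{b-1}-g_bH_b=(g_{b-1}-g_b)D^\circ_{e_b}.$$

Put $c(e_b)=g_{b-1}-g_b$. These numbers sum to zero, and the differences telescope:

$$\Big\|\sum_bc(e_b)D^\circ_{e_b}\Big\|=\|H_0-H_{2m}\|\le2.$$

Here $Z=3(2^m-1)$, and $|c(e_m)|/Z=2^{m-1}/Z>1/6$. By the second part of Lemma 4.1 and (4.1), at least $2^m-1$ samples are needed. □

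### 4.3 Known rates, and distance three

We use the Euler numbers $\mathcal E_0,\mathcal E_2,\mathcal E_4,\ldots=1,-1,5,\ldots$, defined by $\mathcal E_0=1$ and

$$\sum_{j\text{ even}}\binom sj\mathcal E_j=0\qquad\text{for every even }s>0.\tag{4.2}$$

They are the values of the Möbius function of the poset of even subsets of a set. The classical estimate for them (Abramowitz and Stegun 1964, 23.1.15) implies that, for a constant $\theta=0.6366\ldots$ and every even $j$,

$$j!\,\theta^j\le|\mathcal E_j|\le2\,j!\,\theta^j.\tag{4.3}$$

*Proof of Theorem 1.2* Let $r$ be a large even integer and $m=\lceil r\log r\rceil$.

**The population** The coordinates are the triples $(i,\sigma,b)\in[r]\times\{+1,-1\}\times[m]$. We view them as $r$ *blocks*, each made of two *chains* of length $m$.

A *word* consists of a set $J\subseteq[r]$ of even size, together with a sign $\sigma_i$ and a positive integer $b_i$ for each $i\in J$. Its *sign* is $\chi=\prod_{i\in J}\sigma_i$. A word is *short* if $\sum_{i\in J}b_i\le m$.

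The population $V$ has one vector for each short word. This vector has ones in the coordinates $(i,\sigma_i,b_i)$ for $i\in J$, and zeros elsewhere. Its rates are

- $1/(2+\chi)$ at its ones,
- $1$ in the coordinates $(i,\sigma_i,b)$ with $i\in J$ and $b<b_i$,
- $1/2$ in all other coordinates.

For a given $J$ there are $\binom m{|J|}\le(em/r)^r$ short choices of the $b_i$. So

$$|V|\le(3em/r)^r=2^{(1+o(1))\,r\log\log r}.\tag{4.4}$$

**One block** Let $H$ be the distribution of a block of zeros with all rates $1/2$. For $b\le m$, let $X_{\sigma,b}$ be $H$ conditioned on the first erasure of chain $\sigma$ being in position $b$. Let $Y_{\sigma,b}$ be obtained from $X_{\sigma,b}$ by replacing that erasure with a $1$. For $b>m$, let both be $H$ conditioned on chain $\sigma$ having no erasure. For both signs $\sigma$,

$$\sum_{b\ge1}2^{-b}X_{\sigma,b}=H.\tag{4.5}$$

Write $Y_\sigma=\sum_{b\ge1}2^{-b}Y_{\sigma,b}$.

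**The cancellation** To each word, short or not, associate the measure

$$G=\bigotimes_{i\in J}\big(Y_{\sigma_i,b_i}+(1+\chi)X_{\sigma_i,b_i}\big)\otimes\bigotimes_{i\notin J}H.$$

Its mass is $(2+\chi)^{|J|}\le3^{|J|}$. If the word is short and $v$ is its vector, then $G=(2+\chi)^{|J|}D_v$.

Fix $J$. Let $F_J$ be the average of $G$ when the $\sigma_i$ are uniform, $\Pr[b_i=b]=2^{-b}$, and all choices are independent. By (4.5),

$$F_J=\mathbb E_\sigma\ \bigotimes_{i\in J}\big((Y_{\sigma_i}+H)+\chi H\big)\otimes\bigotimes_{i\notin J}H.$$

Let $T=H+(Y_{+1}+Y_{-1})/2$. For $B\subseteq[r]$, let $T_B$ be the product measure with $T$ in the blocks of $B$ and $H$ in the others.

Expand $F_J$ according to the set $B\subseteq J$ of blocks in which we take the term $Y_{\sigma_i}+H$. The remaining blocks of $J$ contribute the scalar $\chi^{|J\setminus B|}$. If $|B|$ is even, this scalar is $1$, and the term averages to $T_B$. If $|B|$ is odd, the scalar is $\chi$. It then contains a sign $\sigma_j$ with $j\in J\setminus B$, on which nothing else depends, so the term averages to zero. Hence

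$$F_J=\sum_{B\subseteq J,\ |B|\text{ even}}T_B.$$

By (4.2), applied with $s=r-|B|$ for each even set $B\ne[r]$,

$$\sum_{|J|\text{ even}}\mathcal E_{r-|J|}\,F_J=T_{[r]}.\tag{4.6}$$

The right side has mass only $2^r$. On the left side, the zero vector has coefficient $\mathcal E_r$, whose absolute value is $r^{(1-o(1))r}$.

**Removing the long words** By (4.3), the absolute masses of all the terms on the left of (4.6) sum to at most

$$\sum_{j\text{ even}}\binom rj|\mathcal E_{r-j}|\,3^j\le2\,r!\,\theta^r\sum_{j\text{ even}}\frac{(3/\theta)^j}{j!}\le2\cosh(3/\theta)\,|\mathcal E_r|\le112\,|\mathcal E_r|.$$

For fixed $J$ and signs, the probability that a word is not short is at most the probability of fewer than $r$ heads in $m$ fair tosses. This is at most

$$\tau=(em/r)^r2^{-m}\le r^{-(1-o(1))r}.$$

Let $c(v)$ be the coefficient of $D_v$ contributed by the short word of $v$, namely

$$c(v)=\mathcal E_{r-|J|}\,(2+\chi)^{|J|}\prod_{i\in J}2^{-1-b_i}.$$

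Then $c(0)=\mathcal E_r$ and $\sum_v|c(v)|\le112|\mathcal E_r|$, while

$$\Big\|\sum_{v\in V}c(v)D_v\Big\|\le2^r+112\,\tau|\mathcal E_r|\le r^{-(1-o(1))r}\,|\mathcal E_r|.$$

The same bound holds for $|\sum_vc(v)|$. Subtract $\sum_vc(v)$ from $c(0)$, so that the coefficients sum to zero. This at most doubles the bound on the norm. For large $r$ we now have

$$|\mathcal E_r|\le Z\le170|\mathcal E_r|\qquad\text{and}\qquad|c(0)|/Z>1/200=2\alpha.$$

By the first part of Lemma 4.1 and (4.1), recovery with known rates needs $r^{(1-o(1))r}$ samples.

Given $k$, take the largest even $r$ with $(3em/r)^r\le k$. By (4.4), $\log k=(1+o(1))\,r\log\log r$, and so

$$r\log r=(1+o(1))\,\lambda(k)\log k.$$

The number of coordinates is $2rm=o(\log^3k)$. This proves the first statement.

**Distance three** Name the $2rm$ coordinates by distinct elements of $\mathbb F_2^s$, where $2^s<4rm$. Take $\Sigma=\mathbb F_2^s$, with two of its elements serving as $0$ and $1$. Append to each vector one more coordinate, which holds the sum of the names of its ones.

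All the original vectors have even weight. So two of them are at distance two, or at distance at least four. In the first case their new symbols differ. The extended population therefore has distance at least three.

Make the new coordinate special for every vector. Then $D_v^\circ$ is $D_v$ followed by a question mark, so the bound on the norm is unchanged. The second part of Lemma 4.1 gives the same lower bound. □

### 4.4 Bit flips

*Proof of Proposition 1.4* Write bits as $\pm1$. A product distribution on two bits with means $(x,y)$ is a linear function of $(1,x,y,xy)$. The four pairs

$$\Big(\frac23,1\Big),\quad\Big(-\frac16,-\frac19\Big),\quad\Big(-1,\frac16\Big),\quad\Big(\frac16,-1\Big)$$

satisfy $(3x-1)(3y-1)=2$. So their four distributions span a space of dimension at most three. The pairs have four different sign patterns. Each distribution is a noisy version of its sign pattern, with flip probabilities at most $4/9$.

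Let $h$ be the binary entropy function. The greedy construction gives a code of length $t$ over these four pairs, with distance more than $t/20$ and size at least

$$\frac{4^t}{2^{h(1/20)t}\,3^{t/20}}>3^t.$$

The product distributions of $3^t+1$ codewords lie in a space of dimension at most $3^t$, so they satisfy a linear relation. Its coefficients sum to zero. Its positive and negative parts, normalized, give the two populations. Their distance exceeds $t/20>(\log k)/32$. □

## 5 Future work

The lower bound at distance three uses an alphabet of polylogarithmic size, although it needs this alphabet in one coordinate only. We do not know whether the bound holds for binary populations of distance three. Nor do we know whether some larger constant distance permits a polynomial time algorithm.

We assumed that the erasures in different coordinates are independent once the vector is chosen. It would be interesting to find the distance that is needed when they have local dependencies, for instance when they form a Markov chain.

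For bit flips, Proposition 1.4 rules out an analogue of Theorem 1.1 with flip probabilities up to $4/9$. A natural intermediate case combines unknown individual losses with a known flip probability shared by all vectors. Our reweighing is specific to erasures, and we leave the optimal exponent in this case open.
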